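\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fused Density Estimation: Rates without Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused density estimator maximizes the likelihood under a total variation penalty on the log-density. Bassett and Sharpnack proved that its squared Hellinger risk is $O(n^{-2/3})$, on an interval and on any connected geometric network. We give a short proof of this theorem which uses no entropy bound, chaining or peeling. Slicing into level sets reduces the problem to intervals, and one martingale controls the intervals. The proof also strengthens the statement. With the deterministic penalty parameter $8n^{-2/3}$, the risk is at most $(16\TV(\log f_0)+4)\,n^{-2/3}$, for every sample size, every connected network and every true density $f_0$. A standard lower bound shows that the rate is minimax on each such network.
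\end{abstract}

\section{Introduction}

A histogram is only as good as its bins. Bins of equal width cannot serve a density that is flat in one place and erratic in another, and one remedy is to let a total variation penalty choose them \cite{KM, ST}. Bassett and Sharpnack \cite{BS} place this penalty on the log-density and call the result the \emph{fused density estimator} (FDE). They define it on geometric networks, such as road systems, as well as on intervals. Their main result \cite[Theorems 4.2 and 4.7]{BS} concerns a true density $f_0$ whose logarithm has bounded variation. It states that, for some $f_0$-dependent sequence of penalty parameters $\lambda_n=O_P(n^{-2/3})$, the FDE is well defined and has squared Hellinger risk $O(n^{-2/3})$, which is the univariate minimax rate.

Their proof, the only one we know of, follows the entropy method of \cite{MvdG, vdG}. It starts from the bracketing entropy of monotone functions and applies a chaining inequality in the Bernstein norm. It then peels in both the Hellinger distance and the variation, treats small and large errors separately, and integrates the resulting tail bounds. More recently, \cite{HAL} obtained the same rate in probability for a related univariate estimator, in which a norm constraint replaces the penalty.

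In regression there is a second approach, through averages over intervals. Zhang \cite{Zhang} bounded the risk of isotonic regression by applying martingale inequalities to its min-max formula. Chatterjee \cite{Chatterjee} found a min-max formula for total variation denoising in terms of penalized interval averages. This formula was extended to graphs in \cite{CG}, and \cite{GGC} combined it with a dyadic maximal inequality to obtain pointwise limits for piecewise constant signals. The maximal function in our proof is a relative of these penalized averages. However, we need no formula for the estimator. We use only that its objective value is no larger than that of $f_0$.

\noindent {\bf Contribution 1.} We prove the theorem of \cite{BS}, for intervals and networks at once, from two short lemmas. The only probabilistic tool we quote is Ville's maximal inequality for nonnegative martingales.

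The parameter $\lambda_n$ in \cite{BS} is the supremum of an empirical process that involves $f_0$, so it cannot be computed from the data. Our argument applies to every $\lambda>4/n$.

\noindent {\bf Contribution 2.} We obtain a finite-sample risk bound whose constants are explicit and do not depend on the network. The rate $n^{-2/3}$ is attained by a parameter that depends on $n$ alone.

Bassett and Sharpnack give a lower bound for intervals, and leave open whether some networks admit a faster rate. Assouad's method \cite{Assouad} answers this when the network is fixed.

\noindent {\bf Contribution 3.} We record that the minimax rate over $\{f:\TV(\log f)\le R\}$ is $(R/n)^{2/3}$ on every fixed connected network.

Several ingredients are borrowed. The comparison of objective values is the usual basic inequality \cite{vdG, BS}, and modifying the lower tail of a log-likelihood ratio is a standard device \cite{WS, vdG}. Walking twice along each edge is the depth-first search idea of \cite{DFS}, which \cite{BS} also uses. Slicing into level sets is the coarea formula. Exact probabilities for an empirical distribution function to cross a line are classical \cite{Dempster}. The martingale with which we bound them is, after a reflection, the one in Reeve's proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality \cite{Reeve}. What we add is Lemma \ref{MaxFn} and its use in place of the entropy argument.

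\subsection{Problem Statement}

We work in the setting of \cite{BS}. A \emph{geometric network} $G$ consists of a finite set $E$ of compact intervals of positive length, called edges, glued together at their endpoints, called nodes. It carries the length measure $dx$. Throughout, $G$ is connected. The univariate case is that of a single edge.

For $g:G\to\R$, let $\TV(g)$ be the sum over the edges of the pointwise variation
$$\sup_{z_0<\dots<z_k}\ \sum_{j=1}^k |g(z_j)-g(z_{j-1})|,$$
where the points range over the closed edge. Put $I(f)=\TV(\log f)$. Let $\cF$ be the set of positive probability densities on $G$ with $I(f)<\infty$, and let $\cF_R=\{f\in\cF: I(f)\le R\}$.

We observe independent points $x_1,\dots,x_n$ from a distribution $P$ with density $f_0\in\cF$, and we write $I_0=I(f_0)$. The empirical measure is $P_n$, and $P(g)$ and $P_n(g)$ denote integrals. For $\lambda>0$, an FDE is a solution $\hat f$ of
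\begin{equation}\label{fde}
\min_{f\in\cF}\ -P_n(\log f)+\lambda I(f).
\end{equation}
We measure its error by the squared Hellinger distance
$$h^2(f,f_0)=\frac12\int_G\big(\sqrt f-\sqrt{f_0}\big)^2\,dx=1-\int_G\sqrt{ff_0}\,dx.$$

\section{Existence}\label{Existence}

Before discussing rates, we note that \eqref{fde} defines an estimator. Existence is due to \cite[Theorem 2.4]{BS}. To keep the paper self-contained, we prove it by compactness in Appendix \ref{AppA}.

\begin{proposition}\label{Exists}
Suppose that the observations are distinct and none is a node, as holds almost surely. For every $\lambda>\frac1{2n}$, problem \eqref{fde} has a solution, and any two solutions agree almost everywhere.
\end{proposition}

\section{Statistical Rates}\label{Rates}

We first state the benchmark against which the FDE is to be judged. Its proof is routine, is given in Appendix \ref{AppA}, and plays no part in the upper bound.

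\begin{theorem}\label{Lower}
Let $R>0$ and $n\ge\max\{R,\,|E|^3/R^2\}$. Every density estimator $\tilde f$ satisfies
$$\sup_{f\in\cF_R}\E_f\big[h^2(\tilde f,f)\big]\ge 2^{-13}(R/n)^{2/3}.$$
\end{theorem}

Subsection \ref{SubUpper} states the main theorem and derives it from an inequality for the uniform empirical process. Subsection \ref{SubEmp} proves that inequality. Subsection \ref{SubMinimax} compares the upper and lower bounds.

\subsection{Upper Bound for the Risk of the FDE}\label{SubUpper}

\begin{theorem}\label{Main}
Let $G$ be a connected geometric network, $f_0\in\cF$, $n\ge1$ and $\lambda>4/n$. Then the FDE is almost surely well defined, and
$$\E\big[h^2(\hat f,f_0)\big]\le 2\lambda I_0+\frac{64}{(n\lambda-4)^2}.$$
In particular, $\lambda=8n^{-2/3}$ gives $\E[h^2(\hat f,f_0)]\le(16I_0+4)\,n^{-2/3}$.
\end{theorem}

We will transfer the problem to the circle $\T=\R/\mathbb{Z}$, where $\TV(u)$ denotes the variation of $u$ over one full turn. Let $U_1,\dots,U_n$ be independent and uniform on $\T$, and put
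$$Z(u)=\frac1n\sum_{i=1}^n u(U_i)-\int_\T u(t)\,dt.$$
The next lemma bounds $Z$ by two terms. The penalty will cancel the first, and the second is small by the Cauchy--Schwarz inequality.

\begin{lemma}[Maximal Function]\label{MaxFn}
For $\lambda>4/n$ there is a random function $M\ge0$ on $\T$ such that
\begin{equation}\label{moment}
\E\|M\|_2^2\le\frac{32}{(n\lambda-4)^2}
\end{equation}
and, almost surely, every $u:\T\to\R$ of bounded variation satisfies
\begin{equation}\label{split}
|Z(u)|\le\frac\lambda2\TV(u)+\int_\T|u|\,M\,dt.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Main}]
The FDE is well defined by Proposition \ref{Exists}. Write $\hat h=h(\hat f,f_0)$ and $\hat I=I(\hat f)$.

Doubling each edge of $G$ makes every degree even, so by Euler's theorem some closed walk traverses each edge of $G$ exactly twice. Time this walk so that each passage along a subinterval $B$ of an edge takes time $P(B)/2$. The resulting map $\gamma:\T\to G$ sends the uniform distribution to $P$, and $\TV(v\circ\gamma)=2\TV(v)$ for every $v:G\to\R$. The risk depends only on the law of the sample, so we may take $x_i=\gamma(U_i)$. Then \eqref{split} with $u=v\circ\gamma$, followed by Cauchy--Schwarz, gives
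\begin{equation}\label{onG}
(P_n-P)(v)\le\lambda\TV(v)+\sqrt{P(v^2)}\,\|M\|_2
\end{equation}
simultaneously for all $v$ of bounded variation on $G$.

Let $s=(\hat f/f_0)^{1/2}$, so that $P(s-1)=-\hat h^2$ and $P((s-1)^2)=2\hat h^2$. We choose
$$v=\begin{cases}\log s&\text{where } s\ge1,\\ s-1&\text{where } s<1.\end{cases}$$
Then $\log s\le v\le s-1$ and $|v|\le|s-1|$, and $v$ is a $1$-Lipschitz function of $\log s$. Hence
$$P(v)\le-\hat h^2,\qquad P(v^2)\le2\hat h^2,\qquad \TV(v)\le\tfrac12(\hat I+I_0).$$
Comparing $\hat f$ with $f_0$ in \eqref{fde} gives $P_n(v)\ge P_n(\log s)\ge\frac\lambda2(\hat I-I_0)$. Inserting these four bounds in \eqref{onG},
$$\hat h^2+\frac\lambda2(\hat I-I_0)\le\frac\lambda2(\hat I+I_0)+\sqrt2\,\hat h\,\|M\|_2.$$
The terms in $\hat I$ cancel. Since $\sqrt2\,\hat h\|M\|_2\le\frac12\hat h^2+\|M\|_2^2$, we are left with
$$\hat h^2\le2\lambda I_0+2\|M\|_2^2.$$
Take expectations and apply \eqref{moment}. For $\lambda=8n^{-2/3}$, use $n\lambda-4\ge4n^{1/3}$.
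\end{proof}

\subsection{Empirical Process Results}\label{SubEmp}

We use Ville's inequality \cite{Ville}: a nonnegative right-continuous martingale of mean one ever reaches the level $c>0$ with probability at most $1/c$.

\begin{lemma}[Line Crossing]\label{Line}
Let $F_n$ be the empirical distribution function of independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. For all $\delta,y>0$,
$$\bP\big(|F_n(x)-x|>\delta+yx\ \text{ for some }x\in[0,1]\big)\le2(1+y)^{-n\delta}.$$
\end{lemma}

\begin{proof}
Each process $\one\{U_i>x\}/(1-x)$ is a martingale of mean one on $[0,1)$, and these processes are independent. So for any $\theta>0$,
$$L_x=\prod_{i=1}^n\Big(\theta+(1-\theta)\frac{\one\{U_i>x\}}{1-x}\Big)
=\theta^{\,nF_n(x)}\Big(\frac{1-\theta x}{1-x}\Big)^{n-nF_n(x)}$$
is a positive martingale of mean one on $0\le x<\min\{1,1/\theta\}$. We have
$$\frac1n\log L_x=\Big[\theta x\log\theta+(1-\theta x)\log\frac{1-\theta x}{1-x}\Big]
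+\big(F_n(x)-\theta x\big)\log\frac{\theta(1-x)}{1-\theta x}.$$
The bracket is nonnegative, being the Kullback--Leibler divergence between Bernoulli laws with means $\theta x$ and $x$. The last logarithm is at least $\log\theta$ if $\theta>1$, and at most $\log\theta$ if $\theta<1$.

First take $\theta=1+y$. If $F_n(x)-x>\delta+yx$, then $F_n(x)-\theta x>\delta$. This forces $x<1/\theta$ and $L_x\ge(1+y)^{n\delta}$. Next take $\theta=1/(1+y)\ge1-y$. If $F_n(x)-x<-\delta-yx$, then $F_n(x)-\theta x<-\delta$. This forces $x<1$ and again $L_x\ge(1+y)^{n\delta}$. Apply Ville's inequality for each of the two values of $\theta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{MaxFn}]
By an \emph{arc} we mean a half-open arc $A=(a,b]$ of $\T$ with length $0<|A|<1$. Write $Z(A)=Z(\one_A)$, and define
$$M(t)=\sup_{\text{arcs }A\ni t}\frac{(|Z(A)|-\lambda)_+}{|A|}.$$
Arcs whose ends lie at rational distances from $t$ give the same supremum, so $M$ is jointly measurable in $t$ and the sample.

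\emph{Proof of \eqref{moment}.} Fix $t$, and let $y>0$. If $M(t)>y$, then some arc $A=(a,b]$ containing $t$ has $|Z(A)|>\lambda+y|A|$. Hence one of its two parts, $A'=(a,t]$ or $A'=(t,b]$, has $|Z(A')|>\lambda/2+y|A'|$. Apply Lemma \ref{Line} with $\delta=\lambda/2$ to the uniform samples $t-U_i$ and $U_i-t$, taken modulo $1$. (The part $(a,t]$ involves a left limit of $F_n$, which the lemma covers because the inequality is strict.) We get $\bP(M(t)>y)\le4(1+y)^{-n\lambda/2}$, and so
$$\E\big[M(t)^2\big]\le\int_0^\infty8y\,(1+y)^{-n\lambda/2}\,dy=\frac{32}{(n\lambda-2)(n\lambda-4)}.$$
Integrating over $t$ gives \eqref{moment}. In particular, $M$ is almost surely integrable.

\emph{Proof of \eqref{split}.} At every point of an arc $A$ we have $M\ge(|Z(A)|-\lambda)/|A|$. Integrating over $A$ gives
$$|Z(A)|\le\lambda+\int_AM\,dt.$$
Now let $B$ be a finite union of arcs. Either $B$ is empty or the whole circle, and then $Z(B)=0$, or $B$ consists of $\TV(\one_B)/2$ disjoint arcs. In both cases
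\begin{equation}\label{sets}
|Z(B)|\le\frac\lambda2\TV(\one_B)+\int_BM\,dt.
\end{equation}
Suppose that $u$ is constant on each arc of a finite partition of $\T$. Its level sets $B_y^{\pm}=\{\pm u>y\}$ satisfy
\begin{gather*}
u=\int_0^\infty\big(\one_{B_y^+}-\one_{B_y^-}\big)\,dy,\qquad
|u|=\int_0^\infty\big(\one_{B_y^+}+\one_{B_y^-}\big)\,dy,\\
\TV(u)=\int_0^\infty\big(\TV(\one_{B_y^+})+\TV(\one_{B_y^-})\big)\,dy.
\end{gather*}
The last identity holds because a jump of size $d$ crosses a set of levels of length $d$. Adding \eqref{sets} for $B_y^+$ and $B_y^-$ and integrating over $y$ proves \eqref{split} for such $u$.

For a general $u$ of bounded variation, cut $\T$ at the points $U_i$ and at the multiples of $1/k$. Let $u_k$ equal $u(b)$ on each resulting arc $(a,b]$. Then $u_k(U_i)=u(U_i)$ and $\TV(u_k)\le\TV(u)$. Also $u_k\to u$ boundedly, outside the countable set of discontinuities of $u$. So \eqref{split} passes from $u_k$ to $u$ by dominated convergence.
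\end{proof}

\subsection{Minimax Guarantees on Geometric Networks}\label{SubMinimax}

By Theorems \ref{Lower} and \ref{Main}, the single choice $\lambda=8n^{-2/3}$ attains the minimax rate $n^{-2/3}$ over $\cF_R$, for every $R>0$ and every connected network. If $R$ is known, the dependence on $R$ can be matched too.

\begin{corollary}
Let $R>0$, $n\ge\max\{R,\,|E|^3/R^2\}$ and $\lambda=8R^{-1/3}n^{-2/3}$. Then
$$2^{-13}(R/n)^{2/3}\le\inf_{\tilde f}\sup_{f\in\cF_R}\E_f\big[h^2(\tilde f,f)\big]
\le\sup_{f\in\cF_R}\E_f\big[h^2(\hat f,f)\big]\le20\,(R/n)^{2/3}.$$
\end{corollary}

\begin{proof}
The first inequality is Theorem \ref{Lower}. For the last, use $2\lambda R=16(R/n)^{2/3}$ and $n\lambda-4\ge4(n/R)^{1/3}$ in Theorem \ref{Main}.
\end{proof}

\emph{Remark.} The minimax statement in \cite[Theorem 4.1]{BS} is written with a supremum over all of $\cF$. It has to be read with the variation held bounded, as we have done. Indeed, taking $R=n\ge|E|$ in Theorem \ref{Lower} shows that the worst-case risk over all of $\cF$ does not tend to zero for any estimator.

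\appendix
\section{Appendix: Proofs}\label{AppA}

\subsection{Proofs from Section \ref{Existence}}

\begin{proof}[Proof of Proposition \ref{Exists}]
The nodes and the observations cut $G$ into finitely many open segments. Given $f=e^g\in\cF$, replace $f$ by its average on each segment, and keep its values at the cut points. This preserves the total mass and the likelihood. It does not increase $I(f)$. Indeed, on a segment $(a,b)$, the convex function $c\mapsto|g(a)-c|+|c-g(b)|$ is at most $\TV(g|_{[a,b]})$ at every value that $g$ takes there. The same bound therefore holds on $[\inf_{(a,b)}g,\,\sup_{(a,b)}g]$, which contains the logarithm of the average.

It thus suffices to minimize over those $g$ that are constant on segments and satisfy $\int e^g\,dx=1$. They form a nonempty closed subset of a Euclidean space, on which the objective is continuous. If $\ell$ is the length of the shortest segment, then every segment value of such a $g$ is at most $\log(1/\ell)$. So $g(x_i)$ exceeds $\log(1/\ell)$ by at most the average of the sizes of the two jumps at $x_i$. Summing over $i$,
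$$-P_n(g)+\lambda\TV(g)\ge\Big(\lambda-\frac1{2n}\Big)\TV(g)-\log(1/\ell).$$
Connectedness gives $\sup g-\inf g\le\TV(g)$. The constraint gives $\inf g\le-\log|G|\le\sup g$, where $|G|$ is the total length. Hence the sublevel sets of the objective are compact, and the minimum is attained.

If two minimizers $e^{g_1},e^{g_2}\in\cF$ differed on a set of positive measure, then $c=\int e^{(g_1+g_2)/2}\,dx$ would be less than $1$. By convexity of $\TV$, the log-density $(g_1+g_2)/2-\log c$ would have a strictly smaller objective value, which is impossible.
\end{proof}

Compactness and uniqueness also show that the segment values of $\hat f$ vary continuously with the sample, as long as the arrangement of the observations along the edges is fixed. In particular, $h(\hat f,f_0)$ is measurable.

\subsection{Proofs from Section \ref{Rates}}

\begin{proof}[Proof of Theorem \ref{Lower}]
We follow Assouad's method \cite{Assouad}. Scaling all edges by a common factor changes neither $h$ nor $I$, so assume that $G$ has total length $1$. Put
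$$m=\big\lceil(nR^2)^{1/3}\big\rceil,\qquad \epsilon=\frac{R}{8m}.$$
The hypothesis on $n$ gives $|E|\le m\le2(nR^2)^{1/3}$ and $\epsilon\le1/8$.

An edge of length $l$ contains $\lfloor2ml\rfloor$ disjoint open segments of length $1/(2m)$. So $G$ contains at least $2m-|E|\ge m$ of them, and we choose $B_1,\dots,B_m$. Let $\psi_j$ be $1$ on one half of $B_j$, $-1$ on the other half, and $0$ elsewhere. For $\sigma\in\{-1,1\}^m$, define the density
$$f_\sigma=1+\epsilon\sum_{j=1}^m\sigma_j\psi_j.$$
Since $f_\sigma\ge1/2$, we have $I(f_\sigma)\le2\TV(f_\sigma)\le8m\epsilon=R$.

Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $j$. Then
$$d:=h^2(f_\sigma,f_{\sigma'})=\frac{1-\sqrt{1-\epsilon^2}}{2m}\in\Big[\frac{\epsilon^2}{4m},\frac{\epsilon^2}{2m}\Big],$$
so $nd\le1/128$. The corresponding joint densities $p,p'$ of the sample satisfy $h^2(p,p')=1-(1-d)^n\le nd$. By Cauchy--Schwarz,
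$$\int\min\{p,p'\}=1-\frac12\int|p-p'|\ge1-\sqrt{2nd}\ge\frac12.$$
Let $D_j(\sigma)=\frac12\int_{B_j}\big(\tilde f^{1/2}-f_\sigma^{1/2}\big)^2\,dx$. For every sample, $D_j(\sigma)+D_j(\sigma')\ge d/2$. Therefore
$$\E_{f_\sigma}\big[D_j(\sigma)\big]+\E_{f_{\sigma'}}\big[D_j(\sigma')\big]\ge d/4.$$
Averaging over $\sigma$ and summing over $j$, we conclude that
\[
\max_\sigma\E_{f_\sigma}\big[h^2(\tilde f,f_\sigma)\big]\ge\frac{md}{8}\ge\frac{\epsilon^2}{32}=\frac{R^2}{2^{11}m^2}\ge2^{-13}(R/n)^{2/3}.\qedhere
\]
\end{proof}

\end{document}
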